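\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lm}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\vf}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\artanh}{artanh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Critical Exponent of the Augmented Back-Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a penalty of order $\|\lambda\|^t$ on the weights, with an arbitrary positive coefficient, forces back-propagation with small steps to converge almost surely on all softplus, GELU or SiLU networks of height $H$ if and only if $t>2-2(2/3)^{H-1}$. The same exponent decides whether the weights of a fully connected $\tanh$ network stay bounded for every sequence of inputs.
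\end{abstract}

\maketitle

\section{A Threshold for the Growth of the Augmentation}\label{sec-main}

\subsection{Statement of the theorems}

Let $G$ be a finite acyclic directed graph with $N$ edges and no isolated vertices. Its sources are called inputs, its sinks outputs, and its other vertices hidden. The height $h(v)$ of a vertex is the length of the longest directed path starting at $v$. We put $H=\max_v h(v)$ and $l=H-1$, and we assume that $H\geq 2$. Given weights $\lm=(\lm_{v'v})\in\R^N$ and an input vector $\x\in\R^n$, set $z_v=x_v$ at the inputs and
\[
a_v=\sum_{(v',v)}\lm_{v'v}z_{v'},\qquad z_v=\s_v(a_v)
\]
at all other vertices, where $\s_v$ is the identity at the outputs. The vector of output values is $F(\x,\lm)\in\R^{n'}$. Biases are obtained by holding one input equal to $1$. Norms are Euclidean, and $\nabla$ is the gradient in $\lm$.

An \textbf{activation} is a $C^2$ function $\s:\R\to\R$ with bounded derivative. We say that it is
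\begin{itemize}
\item of \textbf{type I} if $\s(a)-a\s'(a)$ is bounded;
\item of \textbf{type II} if $\s$ is bounded;
\item a \textbf{smooth rectifier} if $|\s(a)-\max\{a,0\}|+|\s'(a)-\mathbf{1}_{a>0}|\leq Me^{-|a|/M}$ for some $M>0$ and all $a$.
\end{itemize}
Softplus, GELU and SiLU are smooth rectifiers. All smooth rectifiers are of type I, and so are $\tanh$ and the logistic function. The sine is of type II only. Define
\[
p=\begin{cases}(3/2)^{H-1}&\text{for type I},\\ 3\cdot 2^{H-2}&\text{for type II},\end{cases}
\qquad\qquad t_*=2-\frac2p .
\]

For $\delta,t>0$, we use the augmentation
\[
\alpha(\lm)=\frac{\delta}{t}(1+\|\lm\|^2)^{t/2},\qquad\text{so that}\qquad
\nabla\alpha(\lm)=\omega(\lm)\lm,\quad \omega(\lm)=\delta(1+\|\lm\|^2)^{(t-2)/2}.
\]
Given an error function $E$ and a target $g$, put $f(\lm,\x)=E(F(\x,\lm),g(\x))+\alpha(\lm)$. The augmented back-propagation algorithm with steps $\eta_k>0$ and inputs $\x(k)$ is
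\[
\lm_{k+1}=\lm_k-\eta_k\nabla f(\lm_k,\x(k)).
\]
It was shown in \cite{Wu} that a large enough exponent $t$ makes this algorithm converge. We ask how small $t$ can be.

\begin{theorem}\label{thm-upper}
Assume that:
\begin{enumerate}
\item The activations at the hidden vertices are all of type I, or all of type II.
\item $\X\subset\R^n$ is compact, and $g:\X\to\R^{n'}$ is a bounded Borel function.
\item $E:\R^{n'}\times\R^{n'}\to\R$ is $C^2$, and $E(\ast,g(\x))$ is convex and non-negative for every $\x\in\X$.
\item Either $t>t_*$, or $t=t_*$ and $\delta\geq\delta_+$. Here $\delta_+$ is a constant determined by the network, $\X$, $g$ and $E$.
\end{enumerate}
Then, for every bounded set $U\subset\R^N$, there are a compact set $K$ and an $\bar\eta>0$ such that $\lm_k\in K$ for all $k$ whenever $\lm_0\in U$, $\sup_k\eta_k\leq\bar\eta$ and the inputs lie in $\X$.

Suppose in addition that $\sum_k\eta_k=\infty$, that $\sum_k\eta_k^2<\infty$, and that the inputs are independent with a common distribution $\mu$ on $\X$. Let $\mathcal{E}(\lm)=\int E(F(\x,\lm),g(\x))\,d\mu(\x)$. Then, almost surely,
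\begin{itemize}
\item $(\mathcal{E}+\alpha)(\lm_k)$ has a finite limit,
\item $\nabla(\mathcal{E}+\alpha)(\lm_k)\to\mathbf{0}$,
\item all limit points of $\{\lm_k\}$ are stationary for $\mathcal{E}+\alpha$.
\end{itemize}
\end{theorem}

The exponent $t_*$ cannot be lowered, even for a constant target. The \textbf{ladder} of height $H$ with activation $\s$ is the network with inputs $x_0,\dots,x_l,x_*$ and weights $w_0,\dots,w_{l-1},b_0,\dots,b_l,u_1,u_2$ given by
\[
a_l=b_lx_l,\qquad a_i=w_i\s(a_{i+1})+b_ix_i\quad(0\leq i<l),\qquad F=a_0+u_1\s(u_2x_*).
\]

\begin{theorem}\label{thm-escape}
Assume that:
\begin{enumerate}
\item\label{as-data} $\X=[-1,1]^n$, $g\equiv1$ and $E(z,y)=(z-y)^2$.
\item The network is one of the following, and $t_*$ is computed for the indicated type:
\begin{enumerate}
\item\label{net-tanh} a fully connected feed-forward $\tanh$ network without biases, with $l$ hidden layers, one output, and at least two nodes in each of the other layers (type I);
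\item\label{net-ladder} the ladder with any non-affine activation of type I (type I);
\item\label{net-sine} the ladder with $\s=\sin$ (type II).
\end{enumerate}
\item\label{as-sub} Either $t<t_*$, or $t=t_*$ and $\delta\leq\delta_-$. Here $\delta_->0$ is a constant determined by the network.
\end{enumerate}
Then there are $\lm_0\in\R^N$ and $\bar\eta>0$ with the following property. Whenever $\sup_k\eta_k\leq\bar\eta$, $\eta_k\to0$ and $\sum_k\eta_k=\infty$, some sequence of inputs in $\X$ gives $\|\lm_k\|\to\infty$.
\end{theorem}

\begin{theorem}\label{thm-random}
Assume that:
\begin{enumerate}
\item The network is the ladder with a smooth rectifier, and $p=(3/2)^{H-1}$.
\item Assumptions (\ref{as-data}) and (\ref{as-sub}) of Theorem \ref{thm-escape} hold.
\item The inputs $\x(k)$ are independent and uniformly distributed on $\X$.
\item $\eta_k=\dfrac{1}{\vf\,(k+1)^{\beta}}$, where $\dfrac12<\beta<\dfrac{3p-1}{3p+2}$. (This range contains $(\frac12,\frac7{13})$ for every $H$.)
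\end{enumerate}
Then there are a non-empty bounded open set $U\subset\R^N$ and a $\vf_0>0$ such that, for every $\lm_0\in U$ and every $\vf\geq\vf_0$, we have $\|\lm_k\|\to\infty$ with positive probability. On this event, $(\mathcal{E}+\alpha)(\lm_k)\to\infty$.
\end{theorem}

Let us compare these results with earlier ones. Wu \cite[Corollary 3.4 and Proposition 3.5]{Wu} obtains the conclusions of Theorem \ref{thm-upper} for bounded activations, the square error and the augmentation $\delta\|\lm\|^t$ with $t>H+1$, after dividing the steps by a large constant $\vf$. That proof needs the augmentation to be \emph{adequate}, which means that $\lm^T\nabla f\geq0$ outside a ball. This condition goes back to Bottou \cite{Bottou}. Exponents that grow linearly with the depth are also used for tamed Langevin algorithms \cite{LLRS,RT}. Adequacy does require such exponents (Remark \ref{rem-adequate}), but the threshold for convergence stays below $2$. For type I and $H=2,3,4$, it equals $\frac23,\frac{10}{9},\frac{38}{27}$. In particular, a penalty of linear growth is enough for one hidden layer and not for two.

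The quadratic penalty is known to bound the weights of shallow networks \cite{ZW}, and to make the loss of deep ReLU classifiers dissipative \cite{WJ}. For general objectives, Patel, Zhang and Tian \cite{PZT} prove that stochastic gradient descent either approaches stationarity or diverges, and Josz and Lai \cite{JL} prove stability for coercive tame objectives under random reshuffling. Theorem \ref{thm-random} shows that, under independent sampling, a coercive network loss can diverge however large $\vf$ is. We know of no earlier determination of the critical exponent.

Some of our ingredients are borrowed. Lemma \ref{lemma-cut} is the layerwise Euler identity for homogeneous networks (see \cite{DHL}) with its error term kept, and type I is a near-homogeneity condition of the kind studied in \cite{Cai}. Definition \ref{def-steer} is a form of Petrov's controllability condition \cite{Petrov}. The idea of directing stochastic gradient descent through the order of the data appears in \cite{Shumailov}.

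We do not estimate the probability in Theorem \ref{thm-random}, which may be very small. For bounded activations such as $\tanh$, we prove that $t_*$ is sharp for boundedness along all input sequences, and we leave open whether it is sharp for almost sure convergence.

\subsection{Proof of Theorem \ref{thm-upper}}

We replace the balls of \cite{Wu} by convex bodies that are much longer in the weights near the inputs than in the weights near the outputs. For $\rho\geq1$, put $\rho_0=\rho$ and, for $1\leq i\leq l$,
\[
\rho_i=\begin{cases}\rho^{(3/2)^i}&\text{for type I},\\ \rho^{3\cdot2^{i-1}}&\text{for type II}.\end{cases}
\]
Put $P_0=1$ and $P_i=\rho_0\cdots\rho_{i-1}$. Then $\rho_l=\rho^p$. Summing the exponents gives, for $1\leq i\leq l$,
\begin{equation}\label{eq-scales}
P_i=\rho_i^2/\rho^2\ \text{ for type I},\qquad P_i=\rho_i/\rho^2\ \text{ for type II}.
\end{equation}

For $0\leq i\leq l$, let $\mathfrak{S}_i$ be the set of non-input vertices of height at most $i$. Let $\mathfrak{C}_i$ be the set of edges that end in $\mathfrak{S}_i$ and start outside it. Every edge $(v',v)$ belongs to $\mathfrak{C}_{h(v)}$. Write $J_v=\partial F/\partial z_v\in\R^{n'}$ and $\mathbf{d}_i=\sum_{e\in\mathfrak{C}_i}\lm_e\,\partial F/\partial\lm_e$.

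\begin{lemma}\label{lemma-cut}
For $0\leq i\leq l$,
\[
\mathbf{d}_i=F+\sum_{v\in\mathfrak{S}_i\text{ hidden}}\big(a_v\s_v'(a_v)-\s_v(a_v)\big)J_v .
\]
In particular, $\mathbf{d}_0=F$.
\end{lemma}

\begin{proof}
By the chain rule, $\partial F/\partial\lm_{v'v}=z_{v'}\s_v'(a_v)J_v$, and $J_{v'}=\sum_{(v',v)}\lm_{v'v}\s_v'(a_v)J_v$ for hidden $v'$. So the sum of $\lm_e\,\partial F/\partial\lm_e$ over the edges ending in $\mathfrak{S}_i$ is $\sum_{v\in\mathfrak{S}_i}a_v\s_v'(a_v)J_v$, and the outputs contribute $F$ to it. The sum over the edges starting in $\mathfrak{S}_i$ is $\sum z_vJ_v$, taken over the hidden $v\in\mathfrak{S}_i$. An edge that starts in $\mathfrak{S}_i$ also ends there. Hence $\mathbf{d}_i$ is the difference of the two sums.
\end{proof}

For $1\leq i\leq l$, define
\[
\langle\lm,\lm'\rangle_i=\rho^{-2}\sum_{e\in\mathfrak{C}_0}\lm_e\lm'_e+\rho_i^{-2}\sum_{e\in\mathfrak{C}_i}\lm_e\lm'_e,
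\qquad V_i(\lm)=\langle\lm,\lm\rangle_i,
\]
and let $K_\rho=\{\lm\mid V_i(\lm)\leq1\text{ for }1\leq i\leq l\}$. On $K_\rho$, we have $|\lm_{v'v}|\leq\rho_{h(v)}$ and $\|\lm\|^2\leq H\rho^{2p}$. Since $V_i(\lm)\leq2\rho^{-2}\|\lm\|^2$, the set $K_\rho$ contains the ball of radius $\rho/\sqrt2$ about $\mathbf{0}$.

\begin{lemma}\label{lemma-inward}
There is a $\Gamma>0$, independent of $\rho$, $\delta$ and $t$, such that
\[
\langle\lm,\nabla f(\lm,\x)\rangle_i\geq\omega(\lm)V_i(\lm)-2\Gamma\rho^{-2}
\]
for all $\lm\in K_\rho$, $\x\in\X$ and $1\leq i\leq l$.
\end{lemma}

\begin{proof}
Let $v\in\mathfrak{S}_i$ be hidden, and expand $J_v$ as a sum over the paths from $v$ to the outputs. The edges of such a path end at vertices of distinct heights less than $i$, and the derivatives of the activations are bounded. So $\|J_v\|=O(P_i)$ on $K_\rho$. The factor $a_v\s_v'(a_v)-\s_v(a_v)$ is $O(1)$ for type I. For type II it is $O(\rho_i)$, because the values at the inputs and at the hidden vertices are bounded. In both cases, Lemma \ref{lemma-cut} and \eqref{eq-scales} give a constant $C_1$ with
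\[
\|\mathbf{d}_i-F\|\leq C_1\rho_i^2/\rho^2 .
\]

Let $\Gamma=1+\sup\{E(\mathbf{z},g(\x))\mid\|\mathbf{z}\|\leq C_1,\ \x\in\X\}$, and let $\mathbf{r}$ be the gradient of $E(\ast,g(\x))$ at $F$. By convexity and non-negativity, $\Gamma\geq\mathbf{r}^T(\mathbf{z}-F)$ whenever $\|\mathbf{z}\|\leq C_1$. Maximizing over $\mathbf{z}$ gives $\mathbf{r}^TF\geq C_1\|\mathbf{r}\|-\Gamma$. Therefore,
\[
\langle\lm,\nabla f\rangle_i-\omega V_i=\rho^{-2}\mathbf{r}^TF+\rho_i^{-2}\mathbf{r}^T\mathbf{d}_i
\geq\rho^{-2}(\mathbf{r}^TF-C_1\|\mathbf{r}\|)+\rho_i^{-2}\mathbf{r}^TF\geq-2\Gamma\rho^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Put $\delta_+=4\Gamma(H+1)$ and $\bar t=\min\{t,2\}$. On $K_\rho$,
\[
\omega\geq\delta\big((H+1)\rho^{2p}\big)^{(\bar t-2)/2}\geq\frac{\delta}{H+1}\,\rho^{p(\bar t-t_*)-2}.
\]
So we can fix $\rho$ such that $K=K_\rho$ contains $U$ and $\omega\geq4\Gamma\rho^{-2}$ on $K$. Let $L>0$ bound $\|\nabla f\|$ on $K\times\X$, and put $\bar\eta=\min\{\rho^2/(8\Gamma),\,2\Gamma/L^2\}$. For $\lm\in K$ and $0<\eta\leq\bar\eta$, Lemma \ref{lemma-inward} gives
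\[
V_i(\lm-\eta\nabla f)\leq(1-8\eta\Gamma\rho^{-2})V_i(\lm)+4\eta\Gamma\rho^{-2}+2\eta^2L^2\rho^{-2}\leq1 .
\]
Hence the iterates never leave $K$.

For the second part, we use the following case of \cite[Proposition 3]{BT}. Let $\Phi:\R^N\to\R$ be bounded below with Lipschitz gradient. Let $\lm_{k+1}=\lm_k-\eta_k(\nabla\Phi(\lm_k)+\zeta_k)$, where $\{\zeta_k\}$ is a uniformly bounded sequence of martingale differences, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Then, almost surely, $\Phi(\lm_k)$ has a finite limit and $\nabla\Phi(\lm_k)\to\mathbf{0}$.

On bounded sets of weights, $\nabla f$ is bounded and Lipschitz in $\lm$, uniformly in $\x$. So $\nabla(\mathcal{E}+\alpha)=\int\nabla f\,d\mu$, and this gradient is locally Lipschitz. Let $\Phi$ be the product of $\mathcal{E}+\alpha$ and a smooth compactly supported function that equals $1$ near $K$. Since $\lm_k\in K$, the quoted result applies with $\zeta_k=\nabla f(\lm_k,\x(k))-\nabla\Phi(\lm_k)$. This gives the first two conclusions, and the third follows by continuity.
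\end{proof}

\section{Escape of the Weights below the Threshold}\label{sec-escape}

We now prove Theorem \ref{thm-escape}. We construct an unbounded curve of weights from each point of which the choice of the input can move the weights in every direction. From here on, $\X=[-1,1]^n$ and $f=(F-1)^2+\alpha$.

\subsection{Steerable weights}

\begin{definition}\label{def-steer}
Let $T$ be an $N\times N$ matrix and $0<\kappa\leq1$. A point $\lm$ is \textbf{$(T,\kappa)$-steerable} if, for every unit vector $\mathbf{e}\in\R^N$, there is an $\x\in\X$ with
\[
\mathbf{e}^TT\nabla f(\lm,\x)\geq\kappa\qquad\text{and}\qquad\|T\nabla f(\lm,\x)\|\leq1/\kappa .
\]
\end{definition}

If such a point exists, then no unit vector is orthogonal to the range of $T$, so $T$ is invertible.

\begin{lemma}\label{lemma-steer}
Suppose that all points of $\mathcal{B}=\{\lm\mid\|T(\lm-\lm^*)\|\leq r\}$ are $(T,\kappa)$-steerable, that $\lm_{k_0}\in\mathcal{B}$, and that $\eta_k\leq\kappa^3r/4$ for $k\geq k_0$. Then the inputs can be chosen so that, for all $k\geq k_0$,
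\[
\|T(\lm_k-\lm^*)\|\leq\max\Big\{\frac r2,\ r-\frac\kappa2\sum_{j=k_0}^{k-1}\eta_j\Big\}.
\]
\end{lemma}

\begin{proof}
Write $T(\lm_k-\lm^*)=d_k\mathbf{e}$ with $\|\mathbf{e}\|=1$ and $0\leq d_k\leq r$, and use the input that Definition \ref{def-steer} provides for $\mathbf{e}$. If $d_k<r/4$, then $d_{k+1}\leq d_k+\eta_k/\kappa\leq r/2$. If $d_k\geq r/4$, then $\eta_k\leq\kappa^3d_k$, and so
\[
d_{k+1}^2\leq d_k^2-2\eta_k\kappa d_k+\eta_k^2/\kappa^2\leq d_k^2-\eta_k\kappa d_k\leq(d_k-\eta_k\kappa/2)^2 .
\]
Thus $d_{k+1}\leq\max\{r/2,\ d_k-\eta_k\kappa/2\}$, and the lemma follows by induction.
\end{proof}

\begin{definition}\label{def-curve}
A continuous map $\gamma:[1,\infty)\to\R^N$ is an \textbf{escape curve} if there are $N\times N$ matrices $T_\rho$ and continuous maps $\Psi_1,\dots,\Psi_N:[0,2]\to\R^N$ such that:
\begin{enumerate}
\item\label{c-size} $\|\gamma(\rho)\|\geq\rho^p$ and $\|T_\rho\gamma(\rho)\|=O(\rho^2)$.
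\item\label{c-basis} $\Psi_1(1),\dots,\Psi_N(1)$ is a basis of $\R^N$.
\item\label{c-limit} For each $j$ and each $s\in[0,2]$, there are inputs $\x_\rho\in\X$, defined for all large $\rho$, such that $F(\x_\rho,\gamma(\rho))=s$ and $T_\rho\nabla F(\x_\rho,\gamma(\rho))\to\Psi_j(s)$ as $\rho\to\infty$.
\end{enumerate}
\end{definition}

This notion depends on the network and on $p$, and not on the augmentation.

\begin{lemma}\label{lemma-curve}
Let $\gamma$ be an escape curve. There is a $\delta_->0$ with the following property. If $t<t_*$, or if $t=t_*$ and $\delta\leq\delta_-$, then there are $\kappa$ and $\rho_*$ such that $\gamma(\rho)$ is $(T_\rho,\kappa)$-steerable for all $\rho\geq\rho_*$.
\end{lemma}

\begin{proof}
By Condition (\ref{c-basis}), there is a $c>0$ such that $\max_j|\mathbf{e}^T\Psi_j(1)|\geq2c$ for all unit vectors $\mathbf{e}$. Fix $\tau\in(0,1]$ with $\|\Psi_j(1\pm\tau)-\Psi_j(1)\|\leq c$ for all $j$. Then every unit vector has inner product at least $2\tau c$ with one of the $2N$ vectors $\pm2\tau\Psi_j(1\pm\tau)$, where the two signs agree. At $\lm=\gamma(\rho)$, the inputs of Condition (\ref{c-limit}) for $s=1\pm\tau$ give
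\begin{equation}\label{eq-gradients}
T_\rho\nabla f=\pm2\tau\Psi_j(1\pm\tau)+o(1)+\omega(\lm)T_\rho\lm .
\end{equation}
Since $t<2$, Condition (\ref{c-size}) bounds the norm of the last term by $C\delta\rho^{p(t-2)+2}=C\delta\rho^{p(t-t_*)}$, where $C$ does not depend on $t$ or $\delta$. Put $\delta_-=\tau c/(2C)$. For large $\rho$, this term then has norm at most $\tau c/2$. So the vectors \eqref{eq-gradients} are bounded, and every unit vector has inner product at least $\tau c$ with one of them.
\end{proof}

\begin{lemma}\label{lemma-escape}
If the network has an escape curve, and $t,\delta$ are as in Lemma \ref{lemma-curve}, then the conclusion of Theorem \ref{thm-escape} holds.
\end{lemma}

\begin{proof}
The function $(\lm,\mathbf{e})\mapsto\max_{\x\in\X}\mathbf{e}^T\nabla f(\lm,\x)$ is continuous. By Lemma \ref{lemma-curve} and the invertibility of $T_\rho$, it is positive when $\lm\in\gamma([\rho_*,\infty))$ and $\|\mathbf{e}\|=1$. Hence each compact piece of this curve has a neighborhood whose points are all $(I,\kappa')$-steerable for a single $\kappa'$.

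We can therefore choose $\rho_*=\rho^{(0)}<\rho^{(1)}<\cdots$ tending to infinity, and $r_j,\kappa_j\in(0,1]$, as follows. The closed ball $\mathcal{B}_j$ of radius $r_j$ about $\gamma(\rho^{(j)})$ consists of $(I,\kappa_j)$-steerable points, and its center lies in the interior of $\mathcal{B}_{j+1}$. Take $\lm_0\in\mathcal{B}_0$ and $\bar\eta=\kappa_0^3r_0/4$.

Suppose that the iterate lies in $\mathcal{B}_j$ and that all remaining steps are at most $\kappa_j^3r_j/4$. Apply Lemma \ref{lemma-steer} with the radii $r_j,r_j/2,r_j/4,\dots$, passing to the next radius once the iterate lies in the smaller ball and all remaining steps are small enough for it. Each passage takes finitely many steps, since $\sum\eta_k=\infty$ and $\eta_k\to0$. The iterates thus approach the center of $\mathcal{B}_j$ without leaving $\mathcal{B}_j$. At some time, the iterate lies in $\mathcal{B}_{j+1}$ and all remaining steps are at most $\kappa_{j+1}^3r_{j+1}/4$. We then go on to $j+1$. As $\|\lm\|\geq(\rho^{(j)})^p-1$ on $\mathcal{B}_j$, we get $\|\lm_k\|\to\infty$.
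\end{proof}

It remains to construct escape curves. To verify Condition (\ref{c-basis}), we use an elementary fact: if the $N$ components of a map into $\R^N$ are linearly independent functions, then some $N$ values of the map form a basis.

\subsection{Feed-forward networks}

\begin{lemma}\label{lemma-tanh}
The fully connected $\tanh$ network without biases that has two inputs, $l$ hidden layers of two nodes each, and one output has an escape curve with $p=(3/2)^l$.
\end{lemma}

\begin{proof}
Number the layers by height. Here $N=4l+2$. For $1\leq i\leq l$, let $a_i,\tilde a_i$ be the weighted sums at the two nodes of layer $i$, and let $z_i=\tanh a_i$ and $y_i=\tanh\tilde a_i$. Write $\x=(z_{l+1},y_{l+1})$ and $a_0=F$. Put $\chi=5/4$, and let $\gamma(\rho)$ be the weights for which
\[
a_i=\rho_i(z_{i+1}-\chi y_{i+1})\quad(0\leq i\leq l),\qquad\tilde a_i=y_{i+1}\quad(1\leq i\leq l).
\]
Each node of layer $i\leq l$ contributes two rows to $T_\rho$. They are supported on the two edges entering that node, where their entries are $P_i^{-1}(\rho_i,-\chi\rho_i)$ and $P_i^{-1}(0,1)$. Condition (\ref{c-size}) follows from \eqref{eq-scales}.

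Fix $\xi\in(0,\frac12)$ and $s\in[0,2]$. Set $y_{l+1}=\xi$, so that the numbers $y_i=\tanh y_{i+1}$ depend on $\xi$ only. Starting from $a_0=s$, solve successively
\[
z_i=\chi y_i+a_{i-1}/\rho_{i-1}\quad(1\leq i\leq l+1),\qquad a_i=\artanh z_i\quad(1\leq i\leq l).
\]
By induction, $z_i\to\chi y_i\in(0,\frac58)$ as $\rho\to\infty$. So, for large $\rho$, this defines an input in $\X$ with $F=s$.

Let $A_i=\partial F/\partial a_i$ and $\tilde A_i=\partial F/\partial\tilde a_i$, with $A_0=1$ and $\tilde A_0=0$. Then
\[
A_i=(1-z_i^2)\rho_{i-1}A_{i-1},\qquad\tilde A_i=(1-y_i^2)(\tilde A_{i-1}-\chi\rho_{i-1}A_{i-1}).
\]
With $Q_i=\prod_{j=1}^i(1-\chi^2y_j^2)$ and $Q_0=1$, it follows that
\begin{equation}\label{eq-limits}
A_i/P_i\to Q_{i-1}(1-\chi^2y_i^2),\qquad\tilde A_i/P_i\to-\chi Q_{i-1}(1-y_i^2).
\end{equation}
The output contributes the components $s$ and $y_1$ to $T_\rho\nabla F$. Layer $i\geq1$ contributes the products of $A_i/P_i$ and $\tilde A_i/P_i$ with $a_i$ and $y_{i+1}$. These converge to the products of the two limits in \eqref{eq-limits} with $\artanh(\chi y_i)$ and $\artanh y_i$. It now suffices to show that, for $s=1$, the $N$ limits are linearly independent functions of $\xi$.

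Suppose that there is a non-trivial relation. Since $1$ and $y_1$ are independent, it involves some layer $i\geq1$. Take the largest such $i$, and use $y=y_i$ as the variable. For $j<i$, the function $y_j$ is an iterate of $\tanh$ at $y$, so $0\leq\chi y_j\leq\chi\tanh1<1$ for $y\in[0,1]$. Thus the components from the layers $j<i$ are real analytic on a neighborhood of $[0,1]$. So is $1/Q_{i-1}$. The relation therefore reads
\[
\pi_1(y)\artanh(\chi y)+\pi_2(y)\artanh y=\phi(y),
\]
where $\phi$ is analytic near $[0,1]$ and $\pi_1,\pi_2$ are polynomials. They are not both zero, because $1-\chi^2y^2$ and $1-y^2$ are linearly independent.

By analyticity, this identity holds on $(0,1/\chi)$. If $\pi_1\neq0$, it expresses $\artanh(\chi y)$ as a quotient of functions analytic at $1/\chi$. This is impossible, since $\artanh(\chi y)$ tends to infinity there at a logarithmic rate. So $\pi_1=0$, and the identity holds on $(0,1)$. The same argument at $y=1$ gives $\pi_2=0$, a contradiction.
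\end{proof}

\subsection{Ladders}

\begin{lemma}\label{lemma-independent}
If $\s$ is a non-affine activation, then $1$, $\s(a)$ and $a\s'(a)$ are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $c\s(a)+c'a\s'(a)$ is constant, with $(c,c')\neq(0,0)$. Evaluating at $0$ shows that $\psi=\s-\s(0)$ satisfies $c\psi+c'a\psi'=0$. As $\psi\not\equiv0$, we have $c'\neq0$. So $\psi(a)=c_\pm|a|^\nu$ on the two half-lines, where $\nu=-c/c'$. Continuity at $0$ gives $\nu>0$, and the boundedness of $\psi'$ then gives $\nu=1$. Since $\psi$ is differentiable at $0$, it is linear, a contradiction.
\end{proof}

\begin{lemma}\label{lemma-ladder}
The ladders in cases (\ref{net-ladder}) and (\ref{net-sine}) of Theorem \ref{thm-escape} have escape curves.
\end{lemma}

\begin{proof}
Here $N=2l+3$. With a constant $B\geq1$ to be chosen, define $\gamma(\rho)$ by
\[
w_i=\rho_i,\qquad b_i=B\rho_i,\qquad u_1=u_2=\rho .
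\]
Write $a_*=u_2x_*$, $Q_0=1$ and $Q_i=\s'(a_1)\cdots\s'(a_i)$. At $\gamma(\rho)$, we have $\partial F/\partial a_i=P_iQ_i$. The following table lists the rows of $T_\rho$ as directional derivatives, together with their values on $F$ at $\gamma(\rho)$. In it, $1\leq i\leq l$, and $\partial_{w_l}$ means $0$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l}
\text{row of }T_\rho&\text{component of }T_\rho\nabla F\\ \hline
\rho\,(\partial_{w_0}+B\partial_{b_0}+\partial_{u_1})&F\\
P_{i-1}^{-1}\,\partial_{w_{i-1}}&Q_{i-1}\s(a_i)\\
\rho^2\rho_i^{-1}(\partial_{w_i}+B\partial_{b_i})&\rho^2\rho_i^{-2}P_i\cdot Q_{i-1}a_i\s'(a_i)\\
\partial_{u_1}&\s(a_*)\\
\partial_{u_2}&a_*\s'(a_*)
\end{array}
\]
Condition (\ref{c-size}) follows from \eqref{eq-scales}. We can prescribe the values of $a_1,\dots,a_l,a_*$ and $F=s$ by putting $a_0=s-u_1\s(a_*)$ and
\begin{equation}\label{eq-inputs}
x_*=\frac{a_*}{u_2},\qquad x_l=\frac{a_l}{b_l},\qquad x_i=\frac{a_i-w_i\s(a_{i+1})}{b_i}\quad(0\leq i<l).
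\end{equation}

For type I, we have $\rho^2\rho_i^{-2}P_i=1$, so the right column depends on neither $\rho$ nor $B$. For $s=1$, its entries are linearly independent functions of $(a_1,\dots,a_l,a_*)$. Indeed, consider a linear relation among them. By Lemma \ref{lemma-independent}, varying $a_*$ shows that the last two coefficients vanish. Next, vary $a_l$ while holding $a_1,\dots,a_{l-1}$ at values with $Q_{l-1}\neq0$. This shows that the two coefficients of index $l$ vanish. Continuing with $a_{l-1},\dots,a_1$ leaves only the coefficient of $F=1$, which must vanish too.

Choose $N$ prescriptions that give a basis, and take $B$ larger than $1+2|\s(a)|$ for each of the finitely many prescribed values $a$. Then the inputs \eqref{eq-inputs} converge to interior points of $\X$ as $\rho\to\infty$. This verifies Conditions (\ref{c-basis}) and (\ref{c-limit}).

For $\s=\sin$ and the scales of type II, we have $\rho^2\rho_i^{-2}P_i=1/\rho_i$. Take $B=3$. Given $\theta_i,a_*\in\R$ and $\xi_i\in[-1,1]$, prescribe $a_i=\theta_i+2\pi\lfloor\xi_i\rho_i/(2\pi)\rfloor$ for $1\leq i\leq l$. The inputs \eqref{eq-inputs} have absolute value at most $\frac23+o(1)$. The two components of index $i$ converge to $Q_{i-1}\sin\theta_i$ and $Q_{i-1}\xi_i\cos\theta_i$, where $Q_{i-1}=\cos\theta_1\cdots\cos\theta_{i-1}$. Since $1$, $\sin\theta$ and $\xi\cos\theta$ are linearly independent, the same elimination applies.
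\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-escape}]
Lemmas \ref{lemma-escape}, \ref{lemma-tanh} and \ref{lemma-ladder} cover the ladders and the $\tanh$ network of width two. In a wider $\tanh$ network, select two nodes in each non-output layer. Start with weight zero on every edge incident to an unselected input or hidden node, and always feed $0$ to the unselected inputs. These nodes then have $z_v=0$ and $J_v=0$, so the weights on their edges remain zero. The other weights evolve exactly as in the network of width two.
\end{proof}

\begin{remark}\label{rem-adequate}
Theorem \ref{thm-upper} cannot be proved through adequacy. In the $\tanh$ ladder with $H\geq3$, take $w_i=R$, $b_i=3R$ and $u_1=u_2=0$. For large $R$, some input in $\X$ gives $a_1=\dots=a_l=1$ and $F=-R$. There, $\lm^T\nabla F=-R+\sum_{i=1}^l(R\tanh'(1))^i$. So $\lm^T\nabla f=-(2\tanh'(1)^l+o(1))R^H<0$ for large $R$ whenever $t<H$.
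\end{remark}

\section{Divergence for Independent Inputs}\label{sec-random}

We keep the assumptions of Theorem \ref{thm-random} on the network, the augmentation and the inputs. Random inputs can imitate any prescribed finite sequence with positive probability, but that argument does not extend to an infinite sequence. So we steer for a finite time only, into a region from which random inputs complete the escape by themselves.

\subsection{An unstable region}

Let $m_k$ be the value of $\min\{|u_1|,|u_2|\}$ at $\lm_k$. The next lemma allows a general sequence of steps.

\begin{lemma}\label{lemma-blowup}
For all $\ve\in(0,\frac13]$ and $D\geq1$, there is an $m_*$ with the following property. Assume that
\begin{itemize}
\item $m_0\geq m_*$, $\ \|\lm_0\|\leq m_0^D$ and $\eta_0\geq m_0^{3\ve-2}$,
\item $\eta_k/2\leq\eta_{k+1}\leq\eta_k\leq\min\{1,1/(4\delta)\}$ for all $k$.
\end{itemize}
Then $m_k\to\infty$ with positive probability.
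\end{lemma}

\begin{proof}
The gradient $\nabla f$ has polynomial growth in $\lm$, uniformly in $\x$. After enlarging $D$, we may therefore assume that $2+\|\lm_0\|\leq m_0^D$ and $2+\|\lm_{k+1}\|\leq(2+\|\lm_k\|)^D$. Put $L_k=\log_2m_k$ and $\theta=(1+\ve)^{1/8}$. We first study a step $k$ at which
\begin{equation}\label{eq-schedule}
L_k\geq\theta^kL_0 .
\end{equation}
If $m_*$ is large, this implies that
\begin{equation}\label{eq-consequences}
\eta_k\geq m_k^{3\ve-2}\qquad\text{and}\qquad\log_2(2+\|\lm_k\|)\leq D^{k+1}L_0\leq L_k^{C},
\end{equation}
where $C$ depends only on $D$ and $\theta$. The first bound holds because $\eta_k\geq2^{-k}\eta_0$ and $(2-3\ve)(L_k-L_0)\geq k(\theta-1)L_0\geq k$. The last one holds because $\theta^k$, $D$ and $L_0$ are all at most $L_k$.

We drop the index $k$ for the moment. The updated values of $u_1$ and $u_2$ are
\[
(1-\eta\omega)u_1-2\eta(F-1)\s(u_2x_*)\qquad\text{and}\qquad(1-\eta\omega)u_2-2\eta(F-1)u_1x_*\s'(u_2x_*),
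\]
where $F=a_0+u_1\s(u_2x_*)$ and $0\leq\eta\omega\leq\frac14$. Neither $a_0$ nor $\omega$ depends on $x_*$. Call the step \emph{active} if $u_2x_*>0$. (If $u_2=0$, call it active if $x_*>0$.) Replace $\s$ and $\s'$ at $u_2x_*$ by $\max\{\ast,0\}$ and its derivative. In an inactive step, the two values become $(1-\eta\omega)u_1$ and $(1-\eta\omega)u_2$. In an active step, they become
\begin{align*}
U_1(x_*)&=(1-\eta\omega)u_1-2\eta(a_0-1+u_1u_2x_*)u_2x_*,\\
U_2(x_*)&=(1-\eta\omega)u_2-2\eta(a_0-1+u_1u_2x_*)u_1x_*.
\end{align*}
These are quadratic polynomials whose leading coefficients have absolute value at least $2\eta m^3\geq2m^{1+3\ve}$.

Call the step \emph{good} if $|x_*|\geq m^{-1/2}$ and $x_*$ has distance at least $m^{-\ve}$ from the four complex roots of $U_1$ and $U_2$. Given the past and the other coordinates of the input, the step fails to be good with probability at most $5m^{-\ve}$. In a good step, $|u_2x_*|\geq\sqrt m$. So the error made in the above replacement is at most $e^{-\sqrt m/M}$ times a fixed polynomial in $\|\lm\|$. By \eqref{eq-consequences}, this is at most $1$ if $m_*$ is large. Also, $|U_1(x_*)|$ and $|U_2(x_*)|$ are at least $2m^{1+\ve}$. Hence, under \eqref{eq-schedule} and for large $m_*$:
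\begin{itemize}
\item a good active step gives $m_{k+1}\geq m_k^{1+\ve}$, that is, $L_{k+1}\geq\theta^8L_k$;
\item a good inactive step gives $m_{k+1}\geq m_k/2$, and so $L_{k+1}\geq L_k-1\geq L_k/\theta$.
\end{itemize}

Let $n_k$ be the number of active steps among the first $k$. Given the past, each step is active with probability $\frac12$, so $n_k$ counts the heads in $k$ fair coin tosses. The event
\[
\mathcal{A}=\{n_k\geq k/4\text{ for all }k\}
\]
has a probability $c_0>0$ that is an absolute constant. Indeed, $\inf_k(n_k-k/4)$ is almost surely finite by the strong law of large numbers, and an initial run of heads of any given length has positive probability.

Suppose that $n_j\geq j/4$ for all $j\leq k$ and that the first $k$ steps are good. By induction, $L_k\geq\theta^{8n_k-k}L_0\geq\theta^kL_0$, which is \eqref{eq-schedule}. Summing over the first step that is not good, we find that $\mathcal{A}$ holds and all steps are good with probability at least
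\[
c_0-5\sum_{k=0}^\infty2^{-\ve\theta^kL_0}.
\]
This is positive for large $m_*$. On that event, \eqref{eq-schedule} holds for all $k$.
\end{proof}

\subsection{Reaching the unstable region}

The weights have to become large before the steps become too small. This calls for a quantitative form of Lemma \ref{lemma-escape}. Let $\gamma$ and $T_\rho$ be as in the type I case of Lemma \ref{lemma-ladder}.

\begin{lemma}\label{lemma-tube}
There are $\ve_0>0$, $\kappa$ and $\rho_*$ such that $\lm$ is $(T_\rho,\kappa)$-steerable whenever $\rho\geq\rho_*$ and $\|\lm-\gamma(\rho)\|\leq\ve_0$.
\end{lemma}

\begin{proof}
Let $\ve_0\leq1$. Keep the prescribed values from Lemma \ref{lemma-ladder}, and evaluate \eqref{eq-inputs} at the weights $\lm$. All estimates below are uniform in $\lm$. Each weight is $1+O(1/\rho)$ times its value at $\gamma(\rho)$. So the inputs lie in $\X$ for large $\rho$, and we have $F=s$, $\partial F/\partial a_i=(1+o(1))P_iQ_i$ and $u_1x_*=(1+o(1))a_*$. Moreover,
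\[
\rho\big(\s(a_1)+Bx_0+\s(a_*)\big)=s+O(\ve_0),\qquad\rho_i\big(\s(a_{i+1})+Bx_i\big)=a_i+O(\ve_0)\quad(1\leq i\leq l),
\]
where the term $\s(a_{l+1})$ is omitted. Thus $T_\rho\nabla F=\Psi_j(s)+O(\ve_0)+o(1)$. Since $T_\rho$ and $\gamma(\rho)$ have non-negative entries, each entry of $\omega(\lm)T_\rho\lm$ is $1+o(1)$ times its value at $\gamma(\rho)$. So the vectors \eqref{eq-gradients} change by $O(\ve_0)+o(1)$. For small $\ve_0$ and large $\rho$, they stay within $\tau c$ of $\pm2\tau\Psi_j(1\pm\tau)$, which is all that the proof of Lemma \ref{lemma-curve} requires.
\end{proof}

The assumption $\beta<\frac{3p-1}{3p+2}$ is equivalent to $\frac{2\beta}{1-\beta}<2p-\frac23$. So we can fix $q$ with
\begin{equation}\label{eq-q}
\max\Big\{2p-2,\ \frac{2\beta}{1-\beta}\Big\}<q<2p-\frac23 .
\end{equation}

\begin{lemma}\label{lemma-fast}
Let $\eta_k=\vf^{-1}(k+1)^{-\beta}$. There are a non-empty bounded open set $U$ and a $\vf_0$ with the following property. For all $\lm_0\in U$ and $\vf\geq\vf_0$, there is a $c>0$ such that, for arbitrarily large values of $\rho$, some $k$ and some inputs $\x(0),\dots,\x(k-1)\in\X$ give
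\[
\|\lm_k-\gamma(\rho)\|\leq1\qquad\text{and}\qquad\eta_k\geq c\rho^{-q}.
\]
\end{lemma}

\begin{proof}
By the table in Lemma \ref{lemma-ladder}, $T_\rho=\Delta_\rho T_1$, where $\Delta_\rho$ is diagonal and its diagonal entries are powers of $\rho$ that are at least $1/P_l$. So $\|T_\rho^{-1}\|=O(\rho^{2p-2})$. By \eqref{eq-q}, the diameter of
\[
\mathcal{B}(\rho)=\{\lm\mid\|T_\rho(\lm-\gamma(\rho))\|\leq\rho^{-q}\}
\]
tends to $0$. For large $\rho$, it is at most $1$, and all points of $\mathcal{B}(\rho)$ are $(T_\rho,\kappa)$-steerable by Lemma \ref{lemma-tube}.

Entrywise, $0\leq\gamma'(\rho)\leq p\gamma(\rho)/\rho$ and $T_\rho\geq0$. Together with $\|T_\rho\gamma(\rho)\|=O(\rho^2)$, this gives a $C\geq1$ such that
\[
\|T_{\hat\rho}(\gamma(\hat\rho)-\gamma(\rho))\|\leq C\rho(\hat\rho-\rho)\qquad\text{for }\rho\leq\hat\rho\leq2\rho .
\]
Take $\hat\rho=\rho+\rho^{-q-1}/(4C)$. Then $T_{\hat\rho}T_\rho^{-1}\to I$ as $\rho\to\infty$. So, for large $\rho$,
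\begin{equation}\label{eq-link}
\|T_\rho(\lm-\gamma(\rho))\|\leq\tfrac12\rho^{-q}\quad\Longrightarrow\quad
\|T_{\hat\rho}(\lm-\gamma(\hat\rho))\|\leq\big(\tfrac34+o(1)\big)\rho^{-q}\leq\hat\rho^{-q}.
\end{equation}

Fix a large $\rho^{(0)}$, obtain $\rho^{(j+1)}$ from $\rho^{(j)}$ by the map $\rho\mapsto\hat\rho$, and put $r_j=(\rho^{(j)})^{-q}$. Then $\rho^{(j)}\to\infty$, $r_{j+1}/r_j\to1$, and
\begin{equation}\label{eq-telescope}
r_j\leq2C\big((\rho^{(j+1)})^2-(\rho^{(j)})^2\big).
\end{equation}
Let $U$ be the interior of $\mathcal{B}(\rho^{(0)})$, and let $\vf_0=4/(\kappa^3r_0)$. Put $k_0=0$, and let $k_{j+1}$ be the first time after $k_j$ at which
\[
\sum_{k=k_j}^{k_{j+1}-1}\eta_k\geq\frac{r_j}{\kappa}\qquad\text{and}\qquad\eta_{k_{j+1}}\leq\frac{\kappa^3r_{j+1}}4 .
\]
By Lemma \ref{lemma-steer} and \eqref{eq-link}, the inputs can be chosen so that $\lm_{k_j}\in\mathcal{B}(\rho^{(j)})$ for every $j$.

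It remains to show that $\limsup_j\eta_{k_j}/r_j>0$. Suppose instead that $\eta_{k_j}/r_j\to0$. For large $j$, the second requirement on $k_{j+1}$ then holds at all times from $k_j$ on. So $\sum_{k=k_j}^{k_{j+1}-1}\eta_k\leq r_j/\kappa+\eta_{k_j}\leq2r_j/\kappa$. By \eqref{eq-telescope}, $\sum_{k<k_j}\eta_k=O((\rho^{(j)})^2)$, and therefore $k_j^{1-\beta}=O((\rho^{(j)})^2)$. This gives $\eta_{k_j}\geq c'(\rho^{(j)})^{-2\beta/(1-\beta)}\geq c'r_j$ for some $c'>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-random}]
Take $U$ and $\vf_0$ from Lemma \ref{lemma-fast}, and enlarge $\vf_0$ so that $\vf_0\geq\max\{1,4\delta\}$. The steps then satisfy the second assumption of Lemma \ref{lemma-blowup}. Fix $\lm_0\in U$ and $\vf\geq\vf_0$. Let $\rho$, $k$ and $\x(0),\dots,\x(k-1)$ be given by Lemma \ref{lemma-fast}, with $\rho$ large. Below, $c_1,c_2>0$ and $D\geq1$ do not depend on $\rho$.

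Choose $\x(k)=(1,\dots,1)$. All weights of $\lm_k$ are large and positive, and hence so are all weighted sums. For large $a$, we have $\s(a)\geq a/2$ and $\s'(a)\geq\frac12$. Therefore,
\[
F-1\geq c_1\rho_0\cdots\rho_l=c_1\rho^{3p-2},\qquad\partial_{u_1}F\geq\rho/4,\qquad\partial_{u_2}F\geq\rho/4 .
\]
Put $\nu=3p-1-q$. By \eqref{eq-q}, $\nu>p-\frac13>1$ and $2\nu>q$. As $\eta_k\geq c\rho^{-q}$, we obtain
\[
m_{k+1}\geq c_2\rho^{\nu}-2\rho\geq\tfrac12c_2\rho^\nu,\qquad\|\lm_{k+1}\|\leq\rho^D,\qquad\eta_{k+1}\geq\tfrac12c\rho^{-q},
\]
where the middle bound comes from the polynomial growth of $\nabla f$. Fix $\ve\in(0,\frac13]$ with $(2-3\ve)\nu>q$, and let $m_*$ be given by Lemma \ref{lemma-blowup}. If $\rho$ is large enough, then
\[
m_{k+1}>m_*,\qquad\|\lm_{k+1}\|<m_{k+1}^D,\qquad\eta_{k+1}>m_{k+1}^{3\ve-2}.
\]

These inequalities are strict, and $\lm_{k+1}$ depends continuously on $\x(0),\dots,\x(k)$. So they hold on a non-empty relatively open subset of $\X^{k+1}$, which has positive probability. The later inputs are independent of $\x(0),\dots,\x(k)$. Applying Lemma \ref{lemma-blowup} from time $k+1$ shows that the norm of the weights tends to infinity with positive probability. Since $\mathcal{E}+\alpha\geq\alpha$, the augmented mean error tends to infinity on the same event.
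\end{proof}

\end{document}
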